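\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\pt}{\tilde{\mathbf p}}
\newcommand{\bq}{\mathbf q}
\newcommand{\bn}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bd}{\mathbf d}
\newcommand{\bw}{\mathbf w}
\newcommand{\ff}{\mathbf f}
\newcommand{\eR}{\mathbf e_{\tilde R}}
\newcommand{\KR}{K_{\tilde R}}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\omt}{\tilde{\boldsymbol\omega}}
\newcommand{\vM}{v_{\max}}
\newcommand{\vm}{v_{\min}}
\newcommand{\OM}{\Omega_{\mathrm{MPF}}}

\title{A Correction and a Short Proof of the Stability Theorem for Three Dimensional Moving Path Following}
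\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Jain, Sousa and Aguiar that their Moving Path Following (MPF) controller on SO(3) is Input-to-State Stable (ISS) with respect to autopilot errors on an arbitrarily large region. As stated, the theorem is false, and an exact counterexample is given. A corrected theorem, for sufficiently small autopilot errors, is proved from one vector identity and two scalar inequalities. It assumes that the path moves more slowly than the vehicle, and that its sideways speed is at most a fixed fraction $\mu<1$ of the vehicle speed. For $\mu\le1/\sqrt2$ the original conclusion holds in full and its gain condition is unnecessary. For larger $\mu$ it holds when the look-ahead distance is large enough compared with the size of the region, a restriction that is sharp up to a factor of two. Deleting one projection from the controller removes this restriction for every $\mu<1$.
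\end{abstract}

\section{Introduction}

\subsection{Motivation}

A fixed-wing aircraft that escorts a convoy has to follow a curve carried by a moving frame. Since it cannot stop, it has to do so by steering. Jain, Sousa and Aguiar \cite{jain} proposed a three dimensional controller for this Moving Path Following (MPF) problem. Their main result \cite[Theorem~1]{jain} asserts that, under an inequality on the gains, the closed loop is Input-to-State Stable (ISS) with respect to the autopilot error on a region of any prescribed size.

The aim here is a simpler proof of that result. It cannot be proved in its full stated generality, because it admits counterexamples. The argument below is short, and it also identifies the distance from the path at which the controller can stop working.

\subsection{Related Work}

The MPF problem goes back to Oliveira, Encarna\c{c}\~ao and Aguiar \cite{oliveira13,oliveira16}. The controller of \cite{jain} combines the controlled virtual point of \cite{soetanto} with the SO(3) design for stationary paths in \cite{cichella,xargay}. Its analysis follows \cite{xargay}. The position and attitude errors enter one weighted Lyapunov function, their coupling is estimated through vector triple products, and a gain condition makes a $2\times2$ matrix positive definite. I know of no later proof or correction of this theorem.

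The present proof treats the two errors one after the other. This cascade argument is standard, as is the comparison estimate for the square root of a Lyapunov function \cite{khalil}. Its closest use that I know of is by Kai, Hamel and Samson \cite[Proposition~2]{kai}, who regard the heading error of an aircraft as an integrable perturbation of the guidance dynamics. Their guidance law is different and relies on the closest point of the path.

The desired directions considered below are of line-of-sight type \cite{fossen}. A planar law of this type that compensates ocean currents, with an error-dependent look-ahead distance, is studied in \cite{belleter}. Finally, identity \eqref{eq:key} is the familiar one behind the monotonicity of the map $\mathbf x\mapsto\mathbf x/\|\mathbf x\|$. None of these tools is claimed as new.

\subsection{Contributions}

Let $\mu<1$ bound the ratio of the sideways speed of the path to the vehicle speed (Assumption~\ref{ass}). Let $\alpha$ be the look-ahead distance and $c_1$ the bound on the initial position error. Throughout, ISS refers to sufficiently small inputs, as it does in the proof in \cite{jain}.
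\begin{enumerate}
\item Exponential ISS estimates are proved on an explicit set of initial errors (Theorem~\ref{thm}). The proof needs no joint Lyapunov function, Young's inequality or matrix test.
\item The conclusion of \cite[Theorem~1]{jain} is recovered whenever $(2\mu^2-1)c_1\le\alpha\mu$ (Corollary~\ref{cor}). If $\mu\le1/\sqrt2$, it holds for all positive gains.
\item That conclusion can fail, whatever the gains, once $(2\mu^2-1)c_1\ge2\alpha\mu$. It can also fail when there is no uniform bound $\mu<1$ (Examples~\ref{ex:main} and~\ref{ex:margin}).
\item With one projection deleted from the control law, the conclusion holds for every $\mu<1$ and all positive $c_1$, $\alpha$ and gains.
\end{enumerate}

Section~\ref{sec:form} sets up the error kinematics and Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:ex} gives the examples and Section~\ref{sec:con} concludes.

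\noindent\textit{Definitions and Notations --} A prime denotes transposition and $\widehat{\mathbf a}\mathbf b=\mathbf a\times\mathbf b$. The rotation from frame $\{A\}$ to frame $\{B\}$ is $R_A^B$. The angular velocity of $\{A\}$ relative to $\{B\}$, resolved in $\{C\}$, is $\om_{AB}^C$. The matrix $\Pi_R\in\mathbb R^{2\times3}$ keeps the last two coordinates of a vector.

\section{MPF Problem Formulation}\label{sec:form}

The model is that of \cite{jain}. Relative to an inertial frame $\{I\}$, the vehicle has position $\mathbf p$ and wind frame $\{W\}=\{\bw_1,\bw_2,\bw_3\}$, with
\[
\dot{\mathbf p}=v\bw_1,\qquad \dot R_W^I=R_W^I\widehat{\om}_{WI}^W .
\]
Its speed $v$ is constant, with $0<\vm\le v\le\vM$. A target frame $\{T\}$ with origin $\mathbf p_t$ carries a path $\mathbf p_d(s)$, where $s\in\mathbb R$ is arc length. The path and the target motion are smooth. At the virtual point $\mathbf p_t+\mathbf p_d(s)$ sits a parallel transport frame $\{F\}=\{\ff_1,\ff_2,\ff_3\}$, with $\ff_1$ tangent to the path. For any vector $\mathbf a$, write $\mathbf a_\times=\mathbf a-(\mathbf a\cdot\ff_1)\ff_1$.

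\subsection{MPF Position Error Kinematics}

The motion of the target gives the virtual point the velocity $\bu=\dot{\mathbf p}_t+\om_{TI}\times\mathbf p_d$. Hence the error $\pt=\mathbf p-\mathbf p_t-\mathbf p_d$ obeys
\begin{equation}\label{eq:pos}
\dot{\pt}=v\bw_1-\bu-\dot s\,\ff_1 .
\end{equation}
The derivative here is inertial. The version in \cite{jain} has the additional rotation term $-\om_{FT}\times\pt$, which does not affect $\|\pt\|$ and is zero in the counterexamples below. The cross-track error is denoted by $\bq=\pt_\times$.

\subsection{MPF Attitude Error Kinematics}

Given a desired frame $\{D\}=\{\bd_1,\bd_2,\bd_3\}$, let $\tilde R=R_W^D$ and
\[
\Psi=\tfrac12(1-\tilde R_{11}),\qquad
\eR=\tfrac12[\tilde R_{13}\;\;{-\tilde R_{12}}]'.
\]
Since $\tilde R_{11}=\bw_1\cdot\bd_1$ and the first row of $\tilde R$ has unit length,
\begin{equation}\label{eq:norms}
\|\bw_1-\bd_1\|^2=4\Psi,\qquad \|\eR\|^2=\Psi(1-\Psi).
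\end{equation}
The $(1,1)$ entry of $\dot{\tilde R}=\tilde R\,\widehat{\om}_{WD}^W$ gives
\begin{equation}\label{eq:att}
\dot\Psi=\eR\cdot\Pi_R(\om_{WI}^W-\om_{DI}^W).
\end{equation}
The autopilot receives a command $\bar{\om}\in\mathbb R^2$ and produces $\Pi_R\om_{WI}^W=\bar{\om}+\omt$. The error $\omt$ is measurable, and its size is $\epsilon=\sup_{t\ge0}\|\omt(t)\|$.

\begin{problem}[Moving Path Following]
Let $x=[\|\pt\|\;\;\|\eR\|]'$. Choose $\dot s$ and $\bar{\om}$ so that the closed loop is \emph{ISS on} a given set $S$. This means that there are $\delta>0$, $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$ such that, if $(\pt(0),\tilde R(0))\in S$ and $\epsilon<\delta$, the solution exists for all $t\ge0$ and
\[
\|x(t)\|\le\beta(\|x(0)\|,t)+\chi(\epsilon).
\]
\end{problem}

The set $S$ is not required to be invariant. A bound on $\epsilon$ is also imposed in \cite{jain}, in the last line of the proof, and Example~\ref{ex:input} shows that one is needed.

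\section{3D Moving Path Following}\label{sec:main}

\begin{assume}\label{ass}
There is a constant $\mu\in[0,1)$ such that $\|\bu\|<v$ and $\|\bu_\times\|\le\mu v$ at all times.
\end{assume}

Only the first inequality is assumed in \cite{jain}. The second follows whenever the first holds with a uniform margin. Example~\ref{ex:margin} shows that the first alone is not enough.

\begin{definition}[Desired directions]
Fix $\alpha>0$. The steady state direction, called $\mathbf{w_d}_1$ in \cite{jain}, is the unit vector
\[
\bn=\sqrt{1-\|\bu_\times\|^2/v^2}\;\ff_1+\bu_\times/v .
\]
The transient direction is
\begin{equation}\label{eq:d}
\bd_1=\frac{\lambda\bn-\bq}{\rho},\qquad \rho=\|\lambda\bn-\bq\|,
\end{equation}
where $\lambda=\alpha+\bq\cdot\bn$ for the \emph{original law} and $\lambda=\alpha$ for the \emph{modified law}.
\end{definition}

For the original law, $\lambda\bn-\bq=\alpha\bn-\breve{\mathbf p}_\times$, where $\breve{\mathbf p}_\times$ is the projection of $\bq$ on the plane normal to $\bn$. This is exactly the direction used in \cite{jain}, and $\rho^2=\alpha^2+\|\bq\times\bn\|^2$. The modified law omits the projection, and then $(\lambda\bn-\bq)\cdot\ff_1=\alpha\,\bn\cdot\ff_1>0$. In both cases
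\[
0<\rho\le\alpha+\|\bq\|.
\]
Any smooth completion of $\bd_1$ to a frame $\{D\}$ may be used. For the original law take that of \cite{jain}, and for the modified law take $\bd_2$ along $\ff_3\times\bd_1\neq0$. The control inputs are
\begin{align}
\dot s&=(K_p\pt+v\bw_1-\bu)\cdot\ff_1,\label{eq:sdot}\\
\bar{\om}&=-\KR\eR+\Pi_R\om_{DI}^W.\label{eq:cmd}
\end{align}
These are (22) and (23) of \cite{jain}, where $\om_{DI}$ is expanded as a sum over the intermediate frames.\footnote{The term $\om_{W_dD}$ in (23) of \cite{jain} is read as $\om_{W_dF}$, in agreement with (10) there.}

Define the critical radius by
\[
r_*=\frac{2\alpha\mu}{2\mu^2-1}\quad\text{for the original law with }\mu>\frac1{\sqrt2},
\]
and by $r_*=\infty$ in all other cases.

\begin{property}\label{prop}
Under Assumption~\ref{ass}, for each $r\in(0,r_*)$ there is $\sigma>0$, depending only on $r,\alpha,\mu$ and the law, such that
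\[
\bq\cdot(\bd_1-\bn)\le-\sigma\|\bq\|^2\quad\text{whenever }\|\bq\|\le r .
\]
\end{property}

\begin{proof}
Since $\bq=\lambda\bn-\rho\bd_1$, with $\bn$ and $\bd_1$ unit vectors,
\begin{equation}\label{eq:key}
\bq\cdot(\bd_1-\bn)=-(\lambda+\rho)(1-\bd_1\cdot\bn).
\end{equation}
Also $|\bq\cdot\bn|=|\bq\cdot\bu_\times|/v\le\mu\|\bq\|$. Therefore
\[
2(1-\bd_1\cdot\bn)\ge\|\bd_1\times\bn\|^2
=\frac{\|\bq\times\bn\|^2}{\rho^2}
\ge\frac{(1-\mu^2)\|\bq\|^2}{(\alpha+r)^2}.
\]
It remains to bound $\lambda+\rho$ below by a positive constant. For the modified law, $\alpha$ is such a constant. For the original law, $\lambda+\rho\ge h(\|\bq\|)$, where
\begin{equation}\label{eq:h}
h(\ell)=\sqrt{\alpha^2+(1-\mu^2)\ell^2}-(\mu\ell-\alpha).
\end{equation}
The square of the first term minus that of the second is
\begin{equation}\label{eq:sq}
\ell\,\big(2\alpha\mu-(2\mu^2-1)\ell\big),
\end{equation}
which is positive for $0<\ell<r_*$. As $h(0)=2\alpha$, the function $h$ has a positive minimum on $[0,r]$.
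\end{proof}

Write $B(c_1,c_2)=\{(\pt,\tilde R):\|\pt\|\le c_1,\ \Psi\le c_2\}$.

\begin{theorem}[Moving Path Following Control]\label{thm}
Let Assumption~\ref{ass} hold, and apply \eqref{eq:sdot}, \eqref{eq:cmd} with either law and any $K_p,\KR,\alpha>0$. Let $c_1>0$ and $c_2\in(0,1)$ satisfy
\begin{equation}\label{eq:r0}
r_0:=c_1+\frac{4\vM\sqrt{c_2}}{\KR(1-c_2)}<r_* ,
\end{equation}
which is no restriction if $\mu\le1/\sqrt2$ or the modified law is used. Then the closed loop is ISS on $B(c_1,c_2)$.

More precisely, put $P=\|\pt\|$, $y=\sqrt\Psi$ and $\gamma=\KR(1-c_2)/2$. There are $\kappa,\delta>0$ such that every solution starting in $B(c_1,c_2)$ with $\epsilon<\delta$ satisfies, for all $t\ge0$,
\begin{align}
y(t)&\le y(0)e^{-\gamma t}+\frac{\epsilon}{2\gamma},\label{eq:y}\\
P(t)&\le\Big(P(0)+\frac{4\vM}{\gamma}y(0)\Big)e^{-\kappa t}
+\frac{\vM\epsilon}{\gamma\kappa}.\label{eq:P}
\end{align}
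\end{theorem}

\begin{proof}
Fix $r\in(r_0,r_*)$, take $\sigma$ from Property~\ref{prop}, and set
\begin{align*}
\kappa&=\min\{K_p,\ \vm\sigma,\ \gamma/2\},\\
\delta&=\min\{2\gamma\sqrt{c_2},\ \gamma\kappa(r-r_0)/\vM\}.
\end{align*}
The functions $P$ and $y=\frac12\|\bw_1-\bd_1\|$ are locally Lipschitz in time, and the differential inequalities below hold almost everywhere. At a zero of either function its derivative, if it exists, is zero, so its inequality is trivial there.

\textit{Step 1: Attitude error --} By \eqref{eq:att} and \eqref{eq:cmd}, $\dot\Psi=-\KR\|\eR\|^2+\eR\cdot\omt$. With \eqref{eq:norms}, this gives
\[
\dot y\le-\tfrac12\KR(1-y^2)y+\tfrac12\epsilon .
\]
The right side is negative near $y=\sqrt{c_2}$, because $\epsilon<2\gamma\sqrt{c_2}$. Hence $y\le\sqrt{c_2}$ throughout. Thus $\dot y\le-\gamma y+\epsilon/2$, and \eqref{eq:y} follows.

\textit{Step 2: Position error --} By \eqref{eq:pos}, \eqref{eq:sdot} and $\bq\cdot\bu=v\,\bq\cdot\bn$,
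\begin{equation}\label{eq:PP}
P\dot P=-K_p(\pt\cdot\ff_1)^2+v\bq\cdot(\bd_1-\bn)+v\bq\cdot(\bw_1-\bd_1).
\end{equation}
As long as $P\le r$, Property~\ref{prop} and \eqref{eq:norms} give
\[
\dot P\le-\kappa P+2\vM y .
\]
Insert \eqref{eq:y} and integrate to obtain
\[
P(t)\le P(0)e^{-\kappa t}+2\vM y(0)J(t)+\frac{\vM\epsilon}{\gamma\kappa},
\]
where, since $0<\kappa\le\gamma/2$,
\[
J(t)=\int_0^te^{-\kappa(t-\tau)-\gamma\tau}\,d\tau
\le\min\Big\{\frac1\gamma,\ \frac{2e^{-\kappa t}}\gamma\Big\}.
\]
The first bound on $J$ gives $P\le r_0+\vM\epsilon/(\gamma\kappa)<r$, so $P$ never reaches $r$. The second gives \eqref{eq:P}.

Finally, $|\dot s|\le K_pr+2\vM$, so the solution exists for all $t\ge0$. Since $\sqrt{1-c_2}\,y\le\|\eR\|\le y$, the bounds \eqref{eq:y} and \eqref{eq:P} are an ISS estimate for $x$.
\end{proof}

The statement in \cite{jain} involves arbitrary $c_1,\alpha>0$, constants $c_2,\bar c\in(0,\frac12)$, the region
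\[
\OM=\Big\{(\pt,\tilde R):\ \Psi+\frac{\|\pt\|^2}{4c_1^2}\le\bar c\Big\},
\]
and the gain condition
\begin{equation}\label{eq:gain}
\KR\min\Big\{K_p,\frac{\vm}{\sqrt{\alpha^2+c_1^2}}\Big\}
>\frac{\vM^2}{c_1^2(1-2c_2)^2}.
\end{equation}
It asserts that $\|\bu\|<v$ and \eqref{eq:gain} make the original law ISS on $B(c_1,c_2)\cap\OM$.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, with positive gains, the closed loop is ISS on $B(c_1,c_2)\cap\OM$ in each of these cases:
\begin{enumerate}
\item[(a)] the original law with $\mu\le1/\sqrt2$;
\item[(b)] the original law with \eqref{eq:gain} and $(2\mu^2-1)c_1\le\alpha\mu$, an inequality that holds for every $\mu<1$ if $\alpha\ge c_1$;
\item[(c)] the original law with $\bar c$ sufficiently small;
\item[(d)] the modified law.
\end{enumerate}
In cases (a), (c) and (d) it is ISS on all of $\OM$, and \eqref{eq:gain} is not needed.
\end{corollary}

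\begin{proof}
For (a), (c) and (d), apply Theorem~\ref{thm} to the set $B(2c_1\sqrt{\bar c},\bar c)$, which contains $\OM$. In (a) and (d), $r_*=\infty$. In (c), the value of $r_0$ for this set tends to zero with $\bar c$.

For (b), the minimum in \eqref{eq:gain} is less than $\vM/c_1$, so $\vM/\KR<c_1(1-2c_2)^2$. Using $(1-c_2)^2\ge1-2c_2$,
\[
\Big(\frac{r_0-c_1}{c_1}\Big)^2<16c_2(1-2c_2)^3\le\frac83\Big(\frac34\Big)^4<1 .
\]
The middle step is the arithmetic--geometric mean inequality for $6c_2$ and three copies of $1-2c_2$. Hence $r_0<2c_1\le r_*$, and Theorem~\ref{thm} applies to $B(c_1,c_2)$.
\end{proof}

\begin{remark}
If \cite[Theorem~1]{jain} is read as claiming only that \emph{some} $\bar c$ works, case (c) proves it under Assumption~\ref{ass} for all $c_1$ and $\alpha$. The proof in \cite{jain} claims every $\bar c<\frac12$, and this is what the next section refutes.
\end{remark}

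\section{Examples}\label{sec:ex}

In the first three examples the path is a straight line, $\{F\}$ is constant and $\om_{TI}=0$. Coordinates refer to $\{F\}$.

\begin{example}[Failure at the critical radius]\label{ex:main}
Let $\bu=\mu v\ff_2$ with $1/\sqrt2<\mu<1$. Apply the original law with any positive gains and $\omt=0$, starting from $\pt=-\ell_0\ff_2$ and $\tilde R=I$. Then $\Psi\equiv0$, so $\bw_1=\bd_1$ and
\[
\dot{\pt}=-K_p(\pt\cdot\ff_1)\ff_1+v(\bd_1-\bn)_\times .
\]
On the $\ff_2$ axis the right side is parallel to $\ff_2$, so $\pt(t)=-\ell(t)\ff_2$. For $\ell>0$ we have $\bq\cdot\bn=-\mu\ell$, and $\lambda+\rho$ equals the function $h(\ell)$ of \eqref{eq:h}. By \eqref{eq:key} and \eqref{eq:PP},
\[
\ell\dot\ell=-v\,h(\ell)\,(1-\bd_1\cdot\bn),\qquad 1-\bd_1\cdot\bn>0 .
\]
For $\ell\ge r_*$ we have $\mu\ell>\alpha$, so $h(\ell)$ has the sign of \eqref{eq:sq}. Thus $\ell=r_*$ is an equilibrium of this autonomous scalar equation, and $\ell(t)\to\infty$ whenever $\ell_0>r_*$.

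The initial state belongs to $B(c_1,c_2)\cap\OM$ if $\ell_0\le c_1\min\{1,2\sqrt{\bar c}\}$. So, for every $\bar c$, the assertion of \cite{jain} fails when $c_1$ is large. For $\bar c\ge\frac14$ it fails as soon as $c_1\ge r_*$, while Corollary~\ref{cor}(b) proves it for $c_1\le r_*/2$. Taking $c_1=r_*$ and $c_2$ small also shows that $r_*$ in \eqref{eq:r0} cannot be replaced by any larger number.

For a numerical instance, take $v=\vm=\vM=5$, $\bu=(0,4,0)$, $\alpha=7$ and $\pt=(0,-40,0)$. Then
\[
\bn=(\tfrac35,\tfrac45,0),\quad\lambda=-25,\quad\rho=25,\quad
\bd_1=(-\tfrac35,\tfrac45,0).
\]
The vehicle flies with velocity $(-3,4,0)$ and stays $40$ units behind the line forever. Yet all hypotheses of \cite[Theorem~1]{jain} hold with $c_1=50$, $c_2=\bar c=\frac14$ and $K_p=\KR=1$. In particular, \eqref{eq:gain} reads $5/\sqrt{2549}>0.04$.

This instance also locates an invalid step in \cite{jain}. For $\bw_1=\bd_1$, inequality (30) there says that $\bq\cdot(\bd_1-\bn)\le-\|\breve{\mathbf p}_\times\|^2/\rho$. Here the left side is $0$ and the right side is $-576/25$.
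\end{example}

\begin{example}[No uniform speed margin]\label{ex:margin}
Let $\bu=v\big(1-a/(1+t^2)\big)\ff_2$ with $0<a<1$, so that $\|\bu\|<v$ at all times. Under any steering law, \eqref{eq:pos} gives $\dot{\pt}\cdot\ff_2\le va/(1+t^2)$. An initial lag greater than $\pi va/2$ is therefore never recovered. For any prescribed $c_1$ and $\bar c$, such a lag is an admissible initial error once $a$ is small.
\end{example}

\begin{example}[Large autopilot errors]\label{ex:input}
Let $\bu=0$, so that the two laws coincide. Let the vehicle leave the path in straight flight, at a small angle, in the plane of $\ff_1$ and $\ff_2$. The frame $\{D\}$ is rotated about $\ff_3$ by the angle $-\arctan(\pt\cdot\ff_2/\alpha)$, and so $\|\bar{\om}\|\le\KR/2+v/\alpha$. The bounded input $\omt=-\bar{\om}$ produces this flight, along which $\|\pt\|\to\infty$.
\end{example}

\begin{example}[The lemniscate scenario of \cite{jain}, without wind]
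There $v=15$, $\|\dot{\mathbf p}_t\|\le3\sqrt5$ and $\|\mathbf p_d\|\le50$. With $g=1+\cos(0.1t)$,
\[
\|\om_{TI}\|^2\le10^{-6}+\frac{g(2-g)}{100(1+g^2)^3}<0.071^2,
\]
because $2g(2-g)\le1+3g^2\le(1+g^2)^3$. Hence $\|\bu\|<10.3<15/\sqrt2$. These data fall under Corollary~\ref{cor}(a), where the failure in Example~\ref{ex:main} cannot occur.
\end{example}

\section{Conclusion}\label{sec:con}

The attitude error of the MPF controller decays independently of the position error, and the position error is governed by the sign of $\lambda+\rho$ in \eqref{eq:key}. Under a uniform speed margin and for small autopilot errors, these two facts give ISS on arbitrarily large regions, for all positive gains, when $\mu\le1/\sqrt2$. For faster sideways motion the original law can stall at the distance $r_*$ and diverge beyond it, so the theorem of \cite{jain} needs a further hypothesis. Choosing $\alpha\ge c_1$ is sufficient, and so is omitting the projection from the desired direction.

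\end{document}
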